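\documentclass{article}
\usepackage[margin=1.03in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\usepackage[numbers]{natbib}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{The Minimax Budget for Tuning an Entire Hyperparameter Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning rates and noise levels are functions of time, but the bandit theory of HyperParameter Optimization (HPO) treats only a fixed number of scalars. We determine, up to logarithmic factors, the budget needed to tune a whole schedule $\gamma:[0,1]\to[0,1]^d$ from final losses alone. The schedule drives an unknown, unobserved smooth system of arbitrary dimension, and a run with budget $n$ reports its loss with error at most $n^{-1/\beta}$. Let $\rho=\max\{2\beta,1+3\beta/2\}$. We show that $(i)$ improving a default schedule until it satisfies Pontryagin's principle within $\eps$ has minimax budget $\widetilde\Theta(\eps^{-(d+1+\rho)})$, for every $d\ge1$ and $\beta>0$; $(ii)$ for convex systems, including unknown action integrals, an $\eps$-optimal schedule costs $\tO(\eps^{-(d+\rho)})$, which is optimal for $\beta\le2$, while without convexity it has superpolynomial cost. The upper bounds rest on a black-box substitute for backpropagation: for $\beta\ge2$, the effect of a change of hyperparameter at \emph{all} times can be measured for nearly the budget of a single finite difference.
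\end{abstract}

\section{Introduction}

Many influential hyperparameters are schedules. Examples include the learning rate and weight decay of an optimizer and the noise level of a diffusion model. A black-box tuner usually handles a schedule by describing it with a few numbers.

Feng, Luo, Huang and Wang \cite{blie} modeled continuous HPO as a pure-exploration Lipschitz bandit in which budget $n$ buys accuracy $n^{-1/\beta}$. Their algorithm BLiE finds an $\eps$-optimal arm with budget $\cO(\eps^{-(d_z+\beta)})$, where $d_z$ is the zooming dimension. They applied it to a noise schedule, restricted to piecewise linear functions with two knots. Their guarantee does not allow the restriction to be dropped, since $d_z$ can grow with the number of knots. This leaves a basic question: what does it cost to tune the function itself?

A schedule has more structure than a generic point of a high-dimensional cube, because it acts on the loss through a process that evolves in time. We assume that this process is a smooth differential equation. The tuner knows neither the equation nor its dimension, and never sees its state. We keep the feedback model of \cite{blie}. In this generality a global optimum cannot be found with polynomial budget, so we aim at the classical optimality condition for schedules, Pontryagin's principle. It asks that at no time can the loss be lowered, to first order, by briefly switching to \emph{any} other value.

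We propose Multiscale Schedule Exploration (MuSE) and prove that it is optimal. Throughout,
\[
\rho=\max\{2\beta,\;1+3\beta/2\}.
\]
There are three main findings.

$\bullet$ The minimax budget for reaching Pontryagin's principle within $\eps$, without doing worse than a given default, is $\widetilde\Theta(\eps^{-(d+1+\rho)})$. The upper bound is independent of the dimension of the hidden state. The lower bound holds for all randomized algorithms. For a scalar schedule and $\beta=2$, the answer is $\widetilde\Theta(\eps^{-6})$.

$\bullet$ For convex systems MuSE finds a globally $\eps$-optimal schedule with budget $\tO(\eps^{-(d+\rho)})$. This is optimal for $\beta\le2$, already for losses of the form $\int_0^1F(t,\gamma(t))\,dt$.

$\bullet$ Comparing two hyperparameter values at one time by a finite difference costs about $\eps^{-2\beta}$. Comparing them at all times, with uniform error $\eps$, costs only $\tO(\eps^{-\rho})$. For $\beta\ge2$ the two costs agree up to logarithms. The saving comes from combining many short runs with a few long ones.

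\section{Related Works}

\textbf{Hyperparameter Optimization:} Hyperband \cite{hb} allocates budget among randomly drawn configurations. For continuous spaces, \cite{blie} gives zooming-dimension rates with $\cO(\log\log T)$ batches, and \cite{kometo} gives nearly matching upper and lower bounds for multi-fidelity optimization. Later work treats error certificates \cite{cert,zhao} and batching with unknown zooming dimension \cite{feng26}. These bounds count cells of the search space, so they give no polynomial guarantee for schedules. Population based training \cite{pbt} and hypergradient methods \cite{maclaurin} do tune schedules, but they need access to the training state.

\textbf{Optimal Control and Zeroth-Order Optimization:} Schedules were treated as controls in \cite{lte}. Our solution concept is Ekeland's approximate form \cite{ekeland} of Pontryagin's principle \cite{pmp}. The descent step of MuSE is a strong variation step \cite{mayne}, which classically uses a known model. We replace the model by an estimator built from simultaneous perturbation \cite{spall}, hierarchical differences \cite{sparse} and multilevel Monte Carlo \cite{giles}; see \cite{hu} for multilevel methods in optimization. Generic zeroth-order bounds \cite{gl} grow with the number of variables and concern only infinitesimal changes of each variable.

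\textbf{Lower Bounds:} Hiding a long descent path is a standard way to bound the cost of stationarity \cite{vavasis,hy,carmon}. Our information estimate is in the spirit of lower bounds for adaptive sensing \cite{acd}.

\textbf{What is new:} To our knowledge, the minimax budget of black-box schedule tuning was not known for any $d$ or $\beta$. The new ingredients of the upper bound are a swap experiment whose bias stays small however many time slots it perturbs, and a rule that measures fine scales only rarely. The lower bound builds a control system in which about $1/\eps$ needle searches must be solved one after another.

\section{Preliminaries: Pure Exploration over Schedules}

Let $\X=([0,1]^d,\|\cdot\|_\infty)$. A \emph{schedule} is a measurable map $\gamma:[0,1]\to\X$. It has a limit loss $\mu(\gamma)$ and a simple regret $\Delta_\gamma=\mu(\gamma)-\inf\mu$. An algorithm repeatedly picks a schedule $\gamma$ and a budget $n\in\mathbb N_+$ and receives $\ell(\gamma,n)$. The budgets must sum to at most $T$. A \emph{batch} is a group of queries chosen before any of them is answered. Queried schedules and the default schedule $\gamma^0$ are step functions with rational breakpoints and values.

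\begin{assumption}\label{a:err}
The function $\ell$ is fixed in advance, and $|\ell(\gamma,n)-\mu(\gamma)|\le n^{-1/\beta}$ for all $\gamma$ and $n$.
\end{assumption}

\subsection{Hidden Dynamics Model}

\begin{assumption}\label{a:ode}
We have $\mu(\gamma)=\Phi(z_\gamma(1))$, where $z_\gamma(t)\in\R^D$ solves
\[
\dot z_\gamma(t)=f(t,z_\gamma(t),\gamma(t)),\qquad z_\gamma(0)=0.
\]
For some $L\ge1$, on the Euclidean ball $\|z\|\le L$ each of $f$, $D_zf$, $\Phi$, $\nabla\Phi$ has norm at most $L$ and is $L$-Lipschitz in each of its arguments.
\end{assumption}

The algorithm knows $d,\beta,L$ but not $f,\Phi,D$. Constants and the notation $\cO(\cdot)$ depend only on $d,\beta,L$, and a tilde hides logarithmic factors.

One may think of $t$ as the elapsed fraction of a run and of $z$ as the weights under gradient flow, or the particles of a deterministic diffusion sampler. The budget $n$ is the effort spent on approximating this ideal run. A running cost is included by adding a state coordinate. Monotone schedules of bounded slope are included by putting the hyperparameter in the state and letting $\gamma$ be its slope.

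\subsection{Hamiltonian and Extremal Schedules}

Let $p_\gamma$ solve $\dot p_\gamma=-D_zf(t,z_\gamma,\gamma)^\top p_\gamma$ with $p_\gamma(1)=\nabla\Phi(z_\gamma(1))$. Define
\[
H_\gamma(t,x)=\langle p_\gamma(t),f(t,z_\gamma(t),x)\rangle,\qquad
\Gap_\gamma(t)=H_\gamma(t,\gamma(t))-\min_{x\in\X}H_\gamma(t,x).
\]
By Lemma \ref{l:reg}(c) below, $\Gap_\gamma(t)$ is the largest decrease of loss, per unit time, obtainable by briefly changing the hyperparameter at time $t$.

\begin{definition}
A schedule $\gamma$ is \emph{$\eps$-extremal} if $\Gap_\gamma(t)\le\eps$ for almost every $t$. It is an \emph{$\eps$-solution} if moreover $\mu(\gamma)\le\mu(\gamma^0)$.
\end{definition}

We call a system \emph{convex} if $f=A(t)z+F(t,x)$ and $\Phi$ is convex. No convexity in $x$ is required. The action integrals $\mu(\gamma)=\int_0^1F(t,\gamma(t))\,dt$ with bounded Lipschitz $F$ are the simplest examples.

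\section{Algorithm}

MuSE maintains an estimate of $H_\gamma$ and repeatedly repairs the schedule where the estimated gap is largest. Given $\eps,\delta\in(0,1)$ and sufficiently large constants $c_1,c_2$, let $J\ge2$ be the least integer with $c_1J^22^{-J}\le\eps$. Set
\[
m=2^J,\qquad\tau=1/m,\qquad K=\lceil J/2\rceil,\qquad
n_k=\lceil(2^k\tau^2)^{-\beta}\rceil,\qquad\Lambda=\lceil c_2J\log(m/\delta)\rceil.
\]
For $0\le i<m$, \emph{slot} $i$ is the interval $[t_i,t_i+\tau)$, where $t_i=i\tau$.

The basic measurement estimates the function $g(t)=H_\gamma(t,x)-H_\gamma(t,x')$. Perturbing many slots at once changes $g$ substantially. However, it barely changes the \emph{increments} of $g$ between neighboring perturbed slots. We therefore measure increments, one time scale at a time.

For $1\le h\le J$, let $I_h$ be the set of odd multiples of $2^{J-h}$ below $m$, and for $i\in I_h$ put $i^-=i-2^{J-h}$. Given $\sigma\in\{\pm1\}^{I_h}$, obtain $\gamma_\sigma$ from $\gamma$ as follows: for each $i\in I_h$, use the values $(x,x')$ on the slots $(i,i^-)$ if $\sigma_i=1$, and $(x',x)$ if $\sigma_i=-1$. For $h=0$, let $I_0=\{0\}$, and use $x$ or $x'$ on slot $0$ according as $\sigma_0=1$ or $-1$. Given a vector $v\in\R^{I_h}$, define
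\[
F_k(\sigma)=\frac{\ell(\gamma_\sigma,n_k)-\ell(\gamma_{-\sigma},n_k)}2,\qquad
Y_k=F_k-F_{k+1}\quad(k<K),\qquad Y_K(\sigma)=F_K(\sigma)-\langle v,\sigma\rangle.
\]

\begin{algorithm}[htb]
\caption{$\mathrm{Probe}(\gamma,x,x')$}
\begin{algorithmic}[1]
\FOR{$h=0,\dots,J$}
\STATE Set $v=0\in\R^{I_h}$.
\STATE Repeat $J$ times: $v\gets v+\sum_{k=0}^K\big(\text{average of $\sigma Y_k(\sigma)$ over $4^k\Lambda$ fresh uniform draws of $\sigma$}\big)$.
\STATE Set $\widehat\theta_i=2v_i/\tau$ for $i\in I_h$.
\ENDFOR
\STATE \textbf{Output} the function $\widehat g$, constant on slots, with $\widehat g(0)=\widehat\theta_0$ and $\widehat g(t_i)=\widehat g(t_{i^-})+\widehat\theta_i$.
\end{algorithmic}
\end{algorithm}

The same idea applies in the variable $x$. Differences of $H_\gamma$ between nearby values change slowly as $\gamma$ is repaired, so they can be reused for a long time. For a dyadic cube $C\subset\X$, let $x_C$ be its center and $C^-$ its parent. Let $C_j(x)$ be the dyadic cube of edge $2^{-j}$ containing $x$, with boundaries assigned so that these cubes are nested.

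\begin{algorithm}[htb]
\caption{Multiscale Schedule Exploration (MuSE)}
\begin{algorithmic}[1]
\STATE \textbf{Input.} Default schedule $\gamma=\gamma^0$; $\eps$ and $\delta$; number of steps $S$.
\FOR{$s=0,\dots,S-1$}
\STATE For each $j\in\{1,\dots,J\}$ such that $2^j$ divides $s$, and each dyadic cube $C$ of edge $2^{-j}$, set $\widehat g_C=\mathrm{Probe}(\gamma,x_C,x_{C^-})$.
\STATE Let $\widehat H(t,x)=\sum_{j=1}^J\widehat g_{C_j(x)}(t)$ and $\widehat\Gap(t)=\widehat H(t,\gamma(t))-\min_x\widehat H(t,x)$.
\STATE Let $B=\{t:\widehat\Gap(t)>\eps/2\}$. Choose $E\subset B$ of measure $\min\{\tau,|B|\}$ on which $\widehat\Gap$ is largest, preferring earlier times.
\STATE For $t\in E$, replace $\gamma(t)$ by the center of the first cube of edge $\tau$ minimizing $\widehat H(t,\cdot)$. If $|B|\le\tau$, \textbf{break}.
\ENDFOR
\STATE \textbf{Output} $\gamma$.
\end{algorithmic}
\end{algorithm}

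\section{Theoretical Results}

We first bound the budget of MuSE, in general and for convex systems. We then give lower bounds for arbitrary algorithms.

\subsection{Budget Upper Bound of MuSE}

\begin{theorem}\label{t:up}
Under Assumptions \ref{a:err} and \ref{a:ode}, MuSE with $S=\lceil16Lm/\eps\rceil+1$ outputs an $\eps$-solution with probability at least $1-\delta$. It uses total budget $\tO(\eps^{-(d+1+\rho)})$ and $\tO(\eps^{-2})$ batches.
\end{theorem}

The proof uses two lemmas, proved in Appendices \ref{app:reg} and \ref{app:probe}.

\begin{lemma}\label{l:reg}
There is a constant $c_L$, depending only on $L$, with the following property. If $\gamma,\gamma'$ agree outside $E\subset[0,1]$ and $R=H_{\gamma'}-H_\gamma$, then
\begin{enumerate}
\item[(a)] $H_\gamma$ is bounded by $c_L$ and is $c_L$-Lipschitz in $t$ and in $x$;
\item[(b)] $|R|\le c_L|E|$, and for $t\le t'$,
\[
|R(t,x)-R(t',x')|\le c_L|E|\,\big(|t-t'|+\|x-x'\|_\infty\big)+c_L|E\cap[t,t']|;
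\]
\item[(c)] $\big|\mu(\gamma')-\mu(\gamma)-\int_E[H_\gamma(t,\gamma'(t))-H_\gamma(t,\gamma(t))]\,dt\big|\le c_L|E|^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:probe}
$\mathrm{Probe}(\gamma,x,x')$ uses one batch and budget $\cO(J^3\Lambda m^\rho)$. With probability at least $1-\delta m^{-d-2}$,
\[
\sup_{t<1}\big|\widehat g(t)-H_\gamma(t,x)+H_\gamma(t,x')\big|=\cO(J\tau).
\]
\end{lemma}

If $d=1$ and $f$ is affine in $x$, then $H_\gamma(\cdot,1)-H_\gamma(\cdot,0)$ is the functional gradient of $\mu$. In that case one probe returns the entire hypergradient.

\begin{proof}[Proof of Theorem \ref{t:up}]
The number of probes is at most
\begin{equation}\label{e:count}
\sum_{j=1}^J2^{jd}\lceil S/2^j\rceil\le J(Sm^{d-1}+m^d).
\end{equation}
For large $c_1$ we have $S\le m^2$, so this is at most $2Jm^{d+1}\le m^{d+2}$. Since $m=\tO(1/\eps)$, Lemma \ref{l:probe} gives the budget bound, and each step is one batch. With probability at least $1-\delta$ all probes are accurate. We work on this event.

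Since $\widehat g_C$ was last computed for a cube of edge $2^{-j}$, the schedule has changed on a set of measure at most $2^j\tau$. As $\|x_C-x_{C^-}\|_\infty\le2^{-j}$, Lemma \ref{l:reg}(b) shows that $H_\gamma(t,x_C)-H_\gamma(t,x_{C^-})$ has changed by at most $c_L\tau$. Summing over $j$ and using Lemma \ref{l:reg}(a), we get at every step
\begin{equation}\label{e:H}
\big|\widehat H(t,x)-H_\gamma(t,x)+H_\gamma(t,x_\X)\big|\le\cO(J^2\tau)\le\eps/8,
\end{equation}
provided $c_1$ is large. We may also assume $c_L\tau\le\eps/8$. If a step changes $\gamma$ to $\gamma'$, then (\ref{e:H}) and Lemma \ref{l:reg}(c) give
\begin{equation}\label{e:desc}
\mu(\gamma')-\mu(\gamma)\le-\int_E\big(\widehat\Gap(t)-3\eps/8\big)\,dt\le-|E|\eps/8.
\end{equation}
So the loss never increases. Since $|\mu|\le L$, at most $16Lm/\eps$ steps have $|E|=\tau$, and the loop ends with a break. In the last step all of $B$ is repaired, so $\gamma'(t)$ minimizes $\widehat H(t,\cdot)$ within $\eps/2$ for all $t<1$. By (\ref{e:H}) and Lemma \ref{l:reg}(b), $\Gap_{\gamma'}(t)\le\eps/2+\eps/4+2c_L\tau\le\eps$.
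\end{proof}

\subsection{Achieving Global Optimality for Convex Systems}

\begin{theorem}\label{t:cvx}
Suppose Assumptions \ref{a:err} and \ref{a:ode} hold and the system is convex. Then MuSE with $S=\lceil m\ln(16L/\eps)\rceil$ outputs $\gamma$ with $\Delta_\gamma\le\eps$ with probability at least $1-\delta$. It uses total budget $\tO(\eps^{-(d+\rho)})$.
\end{theorem}

\begin{proof}
The budget follows from (\ref{e:count}). For any $\gamma'$, convexity of $\Phi$ and the equation for $p_\gamma$ give
\[
\mu(\gamma')-\mu(\gamma)\ge\langle p_\gamma(1),z_{\gamma'}(1)-z_\gamma(1)\rangle=\int_0^1[H_\gamma(t,\gamma'(t))-H_\gamma(t,\gamma(t))]\,dt.
\]
Hence $\Delta_\gamma\le\int_0^1\Gap_\gamma$. Assume all probes are accurate. If the loop breaks, the output is $\eps$-extremal and we are done. Otherwise, every step has
$\int_E\widehat\Gap\ge\tau\int_0^1\widehat\Gap\ge\tau(\Delta_\gamma-\eps/4)$.
By (\ref{e:desc}), $\Delta_{\gamma'}-5\eps/8\le(1-\tau)(\Delta_\gamma-5\eps/8)$. After $S$ steps the regret is at most $5\eps/8+2Le^{-\tau S}\le\eps$.
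\end{proof}

\subsection{Lower Bound for Finding Extremal Schedules}

The exponent in Theorem \ref{t:up} cannot be improved for any $d$ or $\beta$.

\begin{theorem}\label{t:low}
There is a constant $c$ such that the following holds for small $\eps$. For any randomized algorithm with total budget
\[
T\le\eps^{-(d+1+\rho)}/\log^c(1/\eps),
\]
there are a default schedule and an instance satisfying Assumptions \ref{a:err} and \ref{a:ode}, with $D=\cO(\log(1/\eps))$, for which the output is an $\eps$-solution with probability less than $1/2$.

For each fixed $b$, the same conclusion holds, with constants depending on $b$, for any algorithm with budget $T\le\eps^{-b}$ and at most $\eps^{-1}/\log^c(1/\eps)$ batches.
\end{theorem}

The proof is in Appendix \ref{app:low}. The state holds two registers, which take turns storing a sequence of about $1/\eps$ secret keys. A correct key in the first register switches on a few narrow needles in the $(t,x)$ domain. An extremal schedule must follow them, and this nudges the second register into the orthant of the next key, where a hidden slope takes over. Locating the needles costs about $\eps^{-(d+\rho)}$ each time.

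\subsection{Lower Bounds for Simple Regret}

The next theorem shows that Theorem \ref{t:cvx} is optimal for $\beta\le2$, and that it has no analogue for general systems. The proof is in Appendix \ref{app:regret}.

\begin{theorem}\label{t:regret}
There is a constant $c$ such that, for small $\eps$, any randomized algorithm with budget $T$ has simple regret greater than $\eps$ with probability more than $1/2$
\begin{enumerate}
\item[(a)] on some action integral, if $\beta\le2$ and $T\le\eps^{-(d+\rho)}/\log^c(1/\eps)$;
\item[(b)] on some system with exact feedback $\ell=\mu$, if $T\le\exp(\eps^{-1/4}/c)$.
\end{enumerate}
In both cases the instance satisfies Assumptions \ref{a:err} and \ref{a:ode}.
\end{theorem}

\begin{remark}
The lower bounds persist if runs can be resumed and reveal their whole learning curves. Indeed, $\ell(\gamma,2^{\lceil\log_2n\rceil})$ also satisfies Assumption \ref{a:err}, and its first $n$ values can be bought with budget $4n$.
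\end{remark}

\subsection{Comparison with BLiE and Finite Differences}

On schedules with $m$ pieces, the worst-case guarantee of BLiE has exponent $md+\beta$, and $m$ must grow as $\eps$ decreases. BLiE seeks a global optimum, so some such blow-up is unavoidable by Theorem \ref{t:regret}(b). Theorems \ref{t:up} and \ref{t:cvx} identify two goals for which it disappears. Parallelism also differs: $\cO(\log\log T)$ batches suffice for finitely many hyperparameters \cite{blie}, whereas schedules need polynomially many in $1/\eps$.

One can run the descent step of MuSE with a table of one-at-a-time finite differences, recomputed at every step. That costs about $\eps^{-(d+3+2\beta)}$. Reusing fine scales saves a factor $1/\eps$, and Probe saves a further factor $\eps^{-\min\{1,\beta/2\}}$. By Theorem \ref{t:low}, no other polynomial saving is possible.

\section{Conclusion}

We determined the minimax budget for tuning an entire schedule to Pontryagin's principle from final losses, for every $d$ and $\beta$. Its exponent changes form at $\beta=2$. We also determined the budget for global optimization of convex systems when $\beta\le2$; for $\beta>2$ we have only the upper bound of Theorem \ref{t:cvx}. The optimal number of batches for finding an $\eps$-solution lies between about $\eps^{-1}$ and $\eps^{-2}$ and remains open. Our results are worst-case, their constants grow exponentially with $L$, and we have not tested MuSE experimentally.

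\appendix

\section{Proof of Lemma \ref{l:reg}}\label{app:reg}

Write $Z=(z_\gamma,p_\gamma)$ and $Z'=(z_{\gamma'},p_{\gamma'})$. Both stay in the convex set $\{\|z\|\le L,\ \|p\|\le Le^L\}$. On this set $h(t,Z,x)=\langle p,f(t,z,x)\rangle$ and $\nabla_Zh=(D_zf^\top p,f)$ are bounded and Lipschitz in all arguments, and so is the right side of the equation for $\dot Z$. In particular $Z$ is Lipschitz in $t$, which gives (a).

Gr\"onwall's inequality, forward for $z$ and then backward for $p$, gives $\sup_t\|Z'-Z\|=\cO(|E|)$. The equations then give $\|\dot Z'-\dot Z\|=\cO(|E|+\mathbf 1_E(t))$. Now
\[
R(t,x)=\Big\langle\int_0^1\nabla_Zh\big(t,Z(t)+u(Z'(t)-Z(t)),x\big)\,du,\ Z'(t)-Z(t)\Big\rangle.
\]
The first factor is bounded and Lipschitz in $(t,x)$. The second has norm $\cO(|E|)$ and changes by $\cO(|E||t-t'|+|E\cap[t,t']|)$ between $t$ and $t'$. This proves (b).

For (c), let $y=z_{\gamma'}-z_\gamma$. Then
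\begin{align*}
\tfrac{d}{dt}\langle p_\gamma,y\rangle
&=\langle p_\gamma,\ f(t,z_{\gamma'},\gamma')-f(t,z_\gamma,\gamma)-D_zf(t,z_\gamma,\gamma)y\rangle\\
&=H_\gamma(t,\gamma'(t))-H_\gamma(t,\gamma(t))+\cO\big(\|y\|^2+\mathbf 1_E(t)\|y\|\big).
\end{align*}
Integrate, and use $\mu(\gamma')-\mu(\gamma)=\langle p_\gamma(1),y(1)\rangle+\cO(|E|^2)$. \qed

\section{Proof of Lemma \ref{l:probe}}\label{app:probe}

Put $\theta_0=g(0)$ and $\theta_i=g(t_i)-g(t_{i^-})$ for $i\ge1$. Let $r=\tau^2$ and $\vartheta_i=\tau\theta_i/2$. Fix $h$, write $F(\sigma)=\mu(\gamma_\sigma)$, and let $\partial_iF(\sigma)$ be half the change in $F$ when $\sigma_i$ goes from $-1$ to $1$.

\textbf{Bias of a swap.} We claim that for a constant $c\ge1$,
\begin{equation}\label{e:swap}
|\partial_iF(\sigma)-\vartheta_i|\le cr\qquad\text{for all $\sigma$ and all $i\in I_h$.}
\end{equation}
Let $h\ge1$, take $\sigma$ with $\sigma_i=-1$, and put $g_\sigma=H_{\gamma_\sigma}(\cdot,x)-H_{\gamma_\sigma}(\cdot,x')$. Flipping $\sigma_i$ alters two slots, so Lemma \ref{l:reg}(a),(c) gives
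\[
2\partial_iF(\sigma)=\tau\big(g_\sigma(t_i)-g_\sigma(t_{i^-})\big)+\cO(\tau^2).
\]
The schedules $\gamma_\sigma$ and $\gamma$ agree outside a set of measure $2^h\tau$. The interval $[t_{i^-},t_i]$ has length $2^{-h}$ and meets this set in measure $\tau$. By Lemma \ref{l:reg}(b),
\[
g_\sigma(t_i)-g_\sigma(t_{i^-})=\theta_i+\cO(2^h\tau\cdot2^{-h}+\tau)=\theta_i+\cO(\tau).
\]
This proves (\ref{e:swap}). For $h=0$ only one slot is altered, and the bound $|R|\le c_L|E|$ suffices.

\textbf{One update.} Condition on the current $v$, let $\eta=\max_{i\in I_h}|v_i-\vartheta_i|$, and let $v'$ be the updated vector. The $Y_k$ telescope, so $\E v_i'=\E[\sigma_iF_0(\sigma)]$. This is within $r$ of $\E[\sigma_iF(\sigma)]=\E\,\partial_iF$, hence within $(c+1)r$ of $\vartheta_i$.

For $k<K$ we have $|Y_k|\le3\cdot2^kr$. The variable $Y_K$ is within $2^Kr\le2\sqrt m\,r$ of
\[
\tfrac12\big(F(\sigma)-F(-\sigma)\big)-\langle v,\sigma\rangle.
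\]
This function has mean zero, and by (\ref{e:swap}) flipping one sign changes it by at most $2(\eta+cr)$. By McDiarmid's inequality, $Y_K$ has sub-Gaussian norm $\cO(\sqrt m(\eta+cr))$, and so does $\sigma_iY_K$. The draws are independent and $4^K\ge m$. Hence $v_i'-\E v_i'$ is sub-Gaussian with variance proxy
\[
\cO\big((Kr^2+(\eta+cr)^2)/\Lambda\big)=\cO\big(J(\eta+cr)^2/\Lambda\big).
\]
For large $c_2$, its absolute value is at most $(\eta+cr)/2$ except with probability $\delta m^{-d-4}$.

\textbf{Accuracy.} There are $m$ indices in all and $J\le m$ updates for each. So with probability at least $1-\delta m^{-d-2}$, every update replaces $\eta$ by at most $\eta/2+\cO(r)$. Initially $\eta=\cO(\tau)$, so after $J$ updates $\eta=\cO(r)$. Thus $|\widehat\theta_i-\theta_i|=\cO(\tau)$ for all $i$. Each $g(t_i)$ is a sum of at most $J+1$ increments and $g$ is Lipschitz, so the error is $\cO(J\tau)$.

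\textbf{Budget.} Evaluating $Y_k$ costs at most $4n_k\le8(2^kr)^{-\beta}$. One update therefore costs at most
\[
8\Lambda m^{2\beta}\sum_{k=0}^K2^{k(2-\beta)}=\cO\big(J\Lambda m^{2\beta}\max\{1,m^{1-\beta/2}\}\big)=\cO(J\Lambda m^\rho).
\]
There are $J(J+1)$ updates. The queries do not depend on $v$, so they form one batch. \qed

\section{Proof of Theorem \ref{t:low}}\label{app:low}

In this appendix $m$ is a large power of two, $\tau=1/m$, and $o(1)$ refers to $m\to\infty$. The budget $T$ will be polynomial in $m$. Let $q$ be a large constant integer multiple of $\log_2m$, so that $(T+1)m^22^{-q}=o(1)$. Let
\[
\psi(v)=\min\{1,(2-4|v|)_+\},
\]
which is $1$ for $|v|\le1/4$ and $0$ for $|v|\ge1/2$. Fix a smooth nondecreasing $\phi$ that is zero exactly on $(-\infty,0]$ and equals $1$ on $[1/4,\infty)$.

\subsection{The instance}

\textbf{Registers.} For $x\in\X$ define a penalty and a side,
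\[
\pi(x)=\min\{1,8|x_1-\tfrac12|\},\qquad
\kappa(x)=\operatorname{sign}(x_1-\tfrac12)\min\{1,(8|x_1-\tfrac12|-1)_+\}.
\]
Both vanish at $x_1=1/2$. Moreover $\pi=1$ wherever $\kappa\ne0$, and $|\kappa|=1$ when $|x_1-1/2|\ge1/4$.

Split $[0,1]$ into $2q$ equal \emph{blocks}. Each block has its own coordinate of a vector $y\in\R^{2q}$, starting at $0$. During the block with center $\bar t$ this coordinate moves at speed $2q\,b(t)\kappa(\gamma(t))$, where $b(t)=\psi(2q(t-\bar t))$. At other times it is constant. Thus $\|y\|_\infty\le3/4$. The first $q$ coordinates form the \emph{odd register} and the others the \emph{even register}.

\textbf{Keys.} Each \emph{label} $j\in\{1,\dots,m\}$ has a key $u_j\in\{\pm1\}^q$. We take $u_1=(1,\dots,1)$, and the other keys independent and uniform. Let $a_{j,l}$ be $u_{j,l}$ times coordinate $l$ of the register with the parity of $j$. Put
\[
\chi_j=\prod_{l=1}^q\phi(a_{j,l}),\qquad
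w_j=\chi_j\Big(1-\sum_{i\not\equiv j\ (\mathrm{mod}\ 2),\ i\ne j-1}\chi_i\Big).
\]
A schedule \emph{activates} $j$ if $\chi_j(y(1))>0$, that is, if the register ends in the open orthant of $u_j$. When the keys are distinct, at most one label of each parity is active. All derivatives of $\chi_j$ vanish where $\chi_j=0$.

\textbf{Terminal reward.} Let $V$ be uniform on $[0,\tau/8]^q$. Define $\Gamma_{m+1}=0$ and, for $j\le m$,
\[
\Gamma_j=\sum_la_{j,l}\quad(j\text{ odd}),\qquad
\Gamma_j=\E_V\Big(\min_l(a_{j,l}-V_l)\Big)_+\quad(j\text{ even}).
\]
For even $j$, $\Gamma_j$ vanishes unless $\chi_j>0$. Its derivative in $a_{j,l}$ is the probability that $a_{j,l}-V_l$ is the minimum and is positive. This derivative is nonnegative and $8m$-Lipschitz in each coordinate. Set
\[
R_j=20q(qm+j)+5\sum_la_{j,l}+5\Gamma_{j+1},\qquad U(y)=\sum_{j=1}^mw_jR_j.
\]
For $\|y\|_\infty\le1$ we have
\begin{equation}\label{e:R}
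20q^2m\le R_1\le R_2\le\dots\le R_m\le20q^2m(1+2/q).
\end{equation}

\textbf{Needles.} Split the middle half of each block of the even register into $m$ slots of length $\tau/(4q)$. Split $\{x:|x_1-1/2|\ge1/4\}$ into $m^d/2$ cubes of edge $\tau$. A \emph{cell} $e$ is the product of a slot and a cube. If its center is $(t_e,x_e)$, it carries the bump
\[
\psi_e(t,x)=\psi\big(4qm(t-t_e)\big)\,\psi\big(m\|x-x_e\|_\infty\big).
\]
For each odd $j$ and each $l$, choose independently a uniform cell among those in block $l$ of the even register on which $\kappa=u_{j+1,l}$. These $q$ cells are the \emph{needles} of $j$, and $\nu_j$ is their indicator vector. With independent standard Gaussian vectors $\xi_j$ and $\varsigma=q^{-3}$, put
\[
G_j=8\sum_e(\varsigma\xi_{j,e}+\nu_{j,e})\psi_e.
\]

\textbf{Loss.} For a factor $\lambda\le1$ chosen below, let
\[
\mu(\gamma)=-\lambda\tau\Big(U(y(1))+\int_0^1\Big[\sum_{j\text{ odd}}\chi_j(y(t))G_j(t,\gamma(t))-\pi(\gamma(t))\Big]dt\Big).
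\]
Since $G_j$ vanishes for $t\le1/2$ and the odd register is constant afterwards, $\chi_j(y(t))$ may be read as $\chi_j(y(1))$. The default $\gamma^0$ is $(1,\dots,1)$ before time $1/2$ and $(1/2,\dots,1/2)$ afterwards.

Call the instance \emph{good} if the keys are distinct and all $|\xi_{j,e}|\le q$. This has probability $1-o(1)$. For a good instance, on any ball of radius $q^{\cO(1)}$, the function $U$, the integrand, and their $y$-gradients have bounds and Lipschitz constants at most $q^{\cO(1)}m$. This is because at most two $\chi_j$ and one bump are nonzero at any point. Take as state the vector $y/(cq^2)$, with $c$ large, together with one coordinate that accumulates twice the integral term of $\mu$. Then Assumption \ref{a:ode} holds with $D=2q+1$ and $\lambda=q^{-c'}$, for a large constant $c'$. We take the largest $m$ with $\lambda\tau/8\ge\eps$, so that $m=\widetilde\Theta(1/\eps)$.

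\textbf{Feedback.} Let $\zeta_{\gamma,n}$ be independent standard Gaussians, indexed by the countably many possible queries, and set
\begin{equation}\label{e:fb}
\ell(\gamma,n)=\mu(\gamma)+\frac{n^{-1/\beta}}{2q}\zeta_{\gamma,n}.
\end{equation}
There is one exception: if $\beta>2$ and $n^{-1/\beta}\ge4\tau^2$, we compute $\mu$ in (\ref{e:fb}) with every $\nu_j$ replaced by $0$. On a good instance this changes it by at most $2\tau^2$. Clipping each $\zeta_{\gamma,n}$ to $[-q,q]$ therefore makes Assumption \ref{a:err} hold. The clipping affects a run with probability at most $2Te^{-q^2/2}=o(1)$, so we analyze the unclipped feedback. We may assume that no query is repeated.

\subsection{Every solution holds the last key}

\begin{lemma}\label{l:land}
On a good instance with $m$ large, every $\eps$-solution activates label $m$.
\end{lemma}

\begin{proof}
Let $\gamma$ be an $\eps$-solution, and evaluate all functions of $y$ at $y(1)$. The default has $U=R_1$, and the integrand is bounded by $10$ in absolute value. Thus $\mu(\gamma)\le\mu(\gamma^0)$ gives $U\ge20q^2m-20$, and (\ref{e:R}) yields
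\begin{equation}\label{e:w}
\sum_jw_j\ge1-3/q.
\end{equation}

Put $\cH=-H_\gamma/(\lambda\tau)$. For almost every $t$, the value $\gamma(t)$ maximizes $\cH(t,\cdot)$ within $1/8$. Let $j<m$ be active and fix $l$. Write $\bar\kappa=u_{j+1,l}\kappa$ and $P_l=2q\,\partial U/\partial a_{j+1,l}$. In the block that determines $a_{j+1,l}$,
\begin{equation}\label{e:ham}
\cH(t,x)=P_l\,b(t)\bar\kappa(x)-\pi(x)+8\chi_j\psi_e(t,x)\mathbf 1\{j\text{ odd}\}+o(1),
\end{equation}
uniformly, where $e$ is the needle of $j$ in that block. Note that $\bar\kappa=1$ on $e$. The error term has two sources. In blocks of the even register it is the Gaussian part of $G_j$, at most $8q^{-2}$. In blocks of the odd register it is the contribution of the integral to the costate, at most $2q\|\phi'\|_\infty(8q^{-2}+2\tau)$. We draw three conclusions from (\ref{e:ham}).

(i) \emph{If $P_l\ge-1/2$, then $\bar\kappa(\gamma(t))\ge0$ almost everywhere in the block, so $a_{j+1,l}\ge0$.} Indeed, $\bar\kappa(x)<0$ gives $\cH\le-1/2+o(1)$, whereas $x_1=1/2$ gives $\cH=o(1)$.

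(ii) \emph{If $P_l\ge5$, then $a_{j+1,l}\ge3/8$.} On the middle half of the block, $\bar\kappa(x)=1$ gives $\cH\ge P_l-1-o(1)$, whereas $\bar\kappa(x)<3/4$ gives $\cH\le3P_l/4+o(1)$. So $\bar\kappa(\gamma(t))\ge3/4$ there, and (i) covers the rest of the block.

(iii) \emph{If $j$ is odd, $\chi_j\ge1/2$ and $P_l\ge0$, then $a_{j+1,l}\ge\tau/4$.} On the middle half of the needle's slot, $x_e$ gives $\cH\ge P_l+3-o(1)$, whereas $\bar\kappa(x)<1$ gives $\cH\le P_l+o(1)$. So $\bar\kappa(\gamma(t))=1$ for a time $\tau/(8q)$, and (i) covers the rest.

These imply the following rule for $j<m$:
\begin{equation}\label{e:adv}
w_j\ge\tfrac12\quad\text{and}\quad
\frac{\partial U}{\partial a_{j+1,l}}\ge5w_j\frac{\partial\Gamma_{j+1}}{\partial a_{j+1,l}}\ \text{ for all $l$}
\qquad\Longrightarrow\qquad\chi_{j+1}=1.
\end{equation}
For even $j$, every $P_l\ge5q$ and (ii) applies. For odd $j$, (iii) gives $\min_la_{j+1,l}\ge\tau/4$, so the partial derivatives of $\Gamma_{j+1}$ sum to $1$. Choose $l$ whose derivative is at least $1/q$. Then $a_{j+1,l}$ is within $\tau/8$ of the minimum, and $P_l\ge5$. By (ii) the minimum is at least $3/8-\tau/8\ge1/4$. This proves (\ref{e:adv}).

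Suppose $m$ is not active. By (\ref{e:w}) some label is active. Inactive $\chi_i$ contribute nothing to $\nabla U$, and there are three cases.

\emph{Only $j$ is active.} Then $w_j\ge1/2$, and the derivative condition in (\ref{e:adv}) holds with equality. So $j+1$ is active, a contradiction.

\emph{The active labels are $j$ and $j+1$.} Here $w_{j+1}=\chi_{j+1}$, $w_j=\chi_j(1-\chi_{j+1})$, and
\[
\frac{\partial U}{\partial a_{j+1,l}}=(R_{j+1}-\chi_jR_j)\frac{\partial\chi_{j+1}}{\partial a_{j+1,l}}+5w_{j+1}+5w_j\frac{\partial\Gamma_{j+1}}{\partial a_{j+1,l}}.
\]
All three terms are nonnegative. If $w_j\ge1/2$, apply (\ref{e:adv}). Otherwise $w_{j+1}\ge1/4$, and (ii) applies to every $l$. Either way $\chi_{j+1}=1$. The gradient of $U$ in the register of $j$ is then that of $5\Gamma_{j+2}$. Rule (\ref{e:adv}) for $j+1$ makes $j+2$ active, a contradiction.

\emph{The active labels $j$ and $i$ are not consecutive.} Say $\chi_j\ge\chi_i$. Inequality (\ref{e:w}) reads $(2\chi_j-1)(1-2\chi_i)\ge1-6/q$. Hence $1-\chi_j\le3/q$, $\chi_i\le3/q$ and $w_i\le9/q^2$. The labels $i$ and $j+1$ share a register and have different keys, so $u_{i,l}=-u_{j+1,l}$ for some $l$. For this $l$,
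\[
\frac{\partial U}{\partial a_{j+1,l}}=\big(\chi_jR_j-(1-\chi_j)R_i\big)\frac{\partial\chi_i}{\partial a_{i,l}}+5w_j\frac{\partial\Gamma_{j+1}}{\partial a_{j+1,l}}-5w_i\ge-\frac{45}{q^2},
\]
using (\ref{e:R}). So $P_l\ge-1/2$, and (i) gives $a_{i,l}=-a_{j+1,l}\le0$. Then $i$ is inactive, a contradiction.
\end{proof}

\subsection{Information in adaptive measurements}

\begin{lemma}\label{l:kl}
Let $\xi$ be a standard Gaussian vector and $\varsigma\ge0$. A deterministic procedure makes a bounded number of measurements $\langle\alpha_i,\varsigma\xi+\nu\rangle+\omega_i\zeta_i$. It chooses $\alpha_i$ and $\omega_i>0$ adaptively, and the $\zeta_i$ are fresh standard Gaussians. Let $\Pr_\nu$ be the law of the transcript. There is a positive semidefinite matrix $\cI$, determined by the transcript, such that
\[
\mathrm{KL}(\Pr_{\nu'}\,\|\,\Pr_{\nu'+\nu})=\tfrac12\E_{\nu'}[\nu^\top\cI\nu],\qquad
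\tr\cI\le\sum_i\min\{\varsigma^{-2},\|\alpha_i\|^2/\omega_i^2\}.
\]
\end{lemma}

\begin{proof}
Let $A$ have rows $\alpha_i$, and let $\Sigma=\varsigma^2AA^\top+\operatorname{diag}(\omega_i^2)=MM^\top$ with $M$ lower triangular. Given the past, measurement $i$ has the same conditional law as for a fixed design. Under the two hypotheses these laws are Gaussian with equal variance, and their standardized means differ by $(M^{-1}A\nu)_i$. The chain rule gives the identity with $\cI=A^\top\Sigma^{-1}A$. The trace bound is immediate for $\varsigma=0$. Otherwise, $(\Sigma^{-1})_{ii}\ge1/\Sigma_{ii}$ gives
\[
\varsigma^2\tr\cI=\sum_i\big(1-\omega_i^2(\Sigma^{-1})_{ii}\big)\le\sum_i\frac{\varsigma^2\|\alpha_i\|^2}{\varsigma^2\|\alpha_i\|^2+\omega_i^2}.\qedhere
\]
\end{proof}

We apply the lemma with $\|\alpha_i\|^2\le qm^{-3}$ and $\omega_i=n_i^{-1/\beta}/(2q)$, where $n_i$ is the budget of query $i$. If $\beta\le2$ and $\varsigma=q^{-3}$, each term of the trace bound is at most $4q^6\min\{1,m^{-3}n_i^{2/\beta}\}\le4q^6m^{-3\beta/2}n_i$. If $\beta>2$ and $n_i^{-1/\beta}<4\tau^2$, each term is at most $4q^3m^{-3}n_i^{2/\beta}\le4^{\beta-1}q^3m^{1-2\beta}n_i$. In both cases
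\begin{equation}\label{e:tr}
\tr\cI=\cO\Big(q^6m^{1-\rho}\sum_{i:\,\alpha_i\ne0}n_i\Big).
\end{equation}

\subsection{Completing the proof}

Condition on the randomness of the algorithm. Treat its output as a final query that has no cost and no answer. Let $W=m^{d+\rho}/q^8$. For odd $j$, let $\mathcal F_j$ be the event that some query activates a label greater than $j$, and that before the first such query at most $W$ was spent on queries activating $j$. We claim that $\Pr(\mathcal F_j)=o(1)$, uniformly in $j$.

Define the \emph{$j$-truncated game} by computing all answers with $\Gamma_{j+1}$ and every $\chi_i$, $i>j$, replaced by zero. As $j+1$ is even, this does not affect the answer to a query that activates no label above $j$. Stop this game, leaving the current query recorded but unanswered, if answering would bring the spending on queries activating $j$ above $W$. On $\mathcal F_j$, the stopped transcript contains a query that activates a label above $j$, in the sense of the true keys. It suffices to bound the probability of the latter event.

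Condition on $u_1,\dots,u_j$ and on $G_i$ for $i<j$. Each answer is then a known quantity, minus $\langle\alpha,\varsigma\xi_j+\nu_j\rangle$, plus noise, where
\[
\alpha_e=8\lambda\tau\chi_j\int_0^1\psi_e(t,\gamma(t))\,dt.
\]
We have $\alpha=0$ unless $j$ is active. The entries of $\alpha$ are nonnegative and sum to at most $\tau^2$ in each of the $qm$ slots, so $\|\alpha\|^2\le qm^{-3}$. For $\beta>2$, the term $\nu_j$ is present only when $n^{-1/\beta}<4\tau^2$. In that case we also condition on $\xi_j$, and use Lemma \ref{l:kl} with $\varsigma=0$ and with $\alpha=0$ for the other queries. So (\ref{e:tr}) holds with the sum at most $W$.

If $\nu_j$ is replaced by $0$ in the answers, the transcript is independent of $(\nu_j,u_{j+1},\dots,u_m)$. It then activates a label above $j$ with probability at most $(T+1)m2^{-q}=o(1)$. Since $u_{j+1}$ is uniform, each needle is uniform over the $m^{d+1}/2$ cells of its block. By Cauchy--Schwarz, $\nu_j^\top\cI\nu_j\le q\sum_e\nu_{j,e}\cI_{ee}$. The divergence between the transcripts without and with needles, averaged over $\nu_j$, is therefore at most
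\[
q\,m^{-d-1}\,\E_0\tr\cI=\cO(q^7m^{-d-\rho}W)=o(1).
\]
Pinsker's and Jensen's inequalities now prove the claim.

Suppose $T\le mW/4$, the instance is good, and the output is an $\eps$-solution. By Lemma \ref{l:land} the output activates $m$. Each query activates at most one odd label, so at most $m/4$ of the $m/2$ odd labels receive spending above $W$. Thus at least $m/4$ of the events $\mathcal F_j$ occur, which has probability $o(1)$ by Markov's inequality. Hence there is a good instance, with a fixed realization of the clipped noise, on which the algorithm succeeds with probability $o(1)$. Since $mW=\widetilde\Theta(\eps^{-(d+1+\rho)})$, the first statement follows.

For the second statement, count the output as an extra batch. The first batch is independent of $u_2,\dots,u_m$. Suppose the first $k$ batches activate no label above $2k-1$. Then batch $k+1$ is the same as in the $(2k-1)$-truncated game, run without stopping, and that game is independent of $u_{2k+1},\dots,u_m$. By a union bound, except with probability $(T+1)m^22^{-q}=o(1)$, batch $k$ activates no label above $2k-1$ for every $k$. By Lemma \ref{l:land}, an algorithm with fewer than $m/2$ batches succeeds with probability $o(1)$. \qed

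\section{Proof of Theorem \ref{t:regret}}\label{app:regret}

(a) Take the largest power of two $m$ with $\tau=1/m\ge64\eps$, and keep $q,\varsigma,\psi$ and the feedback (\ref{e:fb}) from Appendix \ref{app:low}. Divide $[0,1]\times\X$ into cells of edge $\tau$, with bumps $\psi_e=\psi(m(t-t_e))\psi(m\|x-x_e\|_\infty)$. Independently, each of the $m$ time slots gets no needle with probability $1/2$, and otherwise one needle in a uniform cell. Let $\nu$ indicate the needles. Put $h_e(\gamma)=m\int_0^1\psi_e(t,\gamma(t))\,dt$ and
\[
\mu(\gamma)=-\frac{\tau^2}8\sum_e(\varsigma\xi_e+\nu_e)h_e(\gamma),\qquad
h(\gamma)=\frac1m\sum_e\nu_eh_e(\gamma).
\]
With probability $1-o(1)$, all $|\xi_e|\le q$ and there are at least $m/3$ needles. Then $\mu$ is an action integral satisfying Assumption \ref{a:ode}, $\mu=-\frac\tau8(h+o(1))$ uniformly, and $\sup h\ge1/4$.

Let $\widehat\gamma$ be the output, and let $\E^i$ denote expectation given that slot $i$ has no needle. The $h_e$ of one slot sum to at most $1$. Compare the instance having a needle at $e$ with the one obtained by removing it. By Lemma \ref{l:kl} and the inequalities of Pinsker and Jensen,
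\[
\E\sum_{e\text{ in slot }i}\nu_eh_e(\widehat\gamma)\le m^{-d}+\Big(\frac{m^{-d}}4\,\E^i\sum_{e\text{ in slot }i}\cI_{ee}\Big)^{1/2}.
\]
For nonnegative variables $\E^i\le2\E$. Averaging over $i$ gives $\E h(\widehat\gamma)\le m^{-d}+(m^{-d-1}\E\tr\cI)^{1/2}$. The measurement vectors have squared norm at most $m^{-3}$, so (\ref{e:tr}) shows that this is $o(1)$ for $T\le m^{d+\rho}/q^8$. Hence, with probability $1-o(1)$, the regret is at least $\frac\tau8(\frac14-o(1))>\eps$. Fixing a realization proves (a).

(b) Split $[0,1]$ into $D$ equal blocks with centers $\bar t_l$, and let
\[
\dot z_l=\frac1{4D}\,\psi\big(D(t-\bar t_l)\big)\big(\gamma_1(t)-\tfrac12\big).
\]
The terminal states fill $[-\eta,\eta]^D$, where $\eta=3/(32D^2)$. For a uniform $u\in\{\pm1\}^D$, let
\[
\Phi(z)=-c_0\eta^2\phi\big(1-\|z-\eta u\|^2/\eta^2\big).
\]
Assumption \ref{a:ode} holds for a small absolute constant $c_0$. The minimum loss is $-c_0\eta^2$, and $\Phi$ vanishes outside the open orthant of $u$. Comparing with the run in which every answer is zero, the queries and the output reach this orthant with probability at most $(T+1)2^{-D}$. Taking the largest $D$ with $c_0\eta^2>\eps$ gives $D=\Theta(\eps^{-1/4})$ and proves (b). \qed

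\end{document}
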